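# The Price of Marginal Information in Distribution-aware Block-sparse Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted $\ell_{1,2}$ minimization is often tuned with the probabilities that individual blocks are active. We determine how much this loses, in the worst case over priors, against weights tuned to the joint law of the block support. The signal has $q$ blocks of size $k$, at least $d$ of which are active. The measurements are real, Gaussian and noiseless, their cost is the expected statistical dimension plus $1/2$, and $\Lambda=k^{-1}\log(q/d)\to\infty$. Every rule based on these probabilities loses a factor of at least $(2/e-o(1))\Lambda/\log\Lambda$, even if it also knows the joint activation probabilities up to any fixed order. Weights that are a small power of the rank of the activation probability attain this factor. The weights of Daei, Haddadi and Amini lose $(1/2+o(1))\Lambda$. In contrast, an explicit non-separable norm built from the same ranking is within an absolute constant factor of the best weights for every prior.

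## I. Introduction

Compressed sensing recovers a structured vector $\boldsymbol x\in\mathbb R^n$ from few linear measurements by solving
$$\mathsf P_f:\quad \min_{\boldsymbol z}\ f(\boldsymbol z)\quad\text{s.t.}\quad \boldsymbol A\boldsymbol z=\boldsymbol A\boldsymbol x .$$
Here $\boldsymbol A$ has i.i.d. standard normal entries, and $\boldsymbol x$ consists of $q$ blocks $\boldsymbol x_b\in\mathbb R^k$. Its block support $\mathcal B=\{b:\boldsymbol x_b\ne0\}$ is random. Knowledge about $\mathcal B$ usually enters through the weighted norm
$$f(\boldsymbol z)=\sum_{b=1}^q w_b\|\boldsymbol z_b\|,\qquad w_b>0. \tag{1}$$

The phase transition of $\mathsf P_f$ is located at the statistical dimension $\delta$ of the descent cone $\mathcal D(f,\boldsymbol x)$ [2]. We take
$$m(f,\boldsymbol x):=\delta(\mathcal D(f,\boldsymbol x))+\tfrac12 \tag{2}$$
as the required number of measurements. For the norm (1), it depends only on $\mathcal B$ and $\boldsymbol w$, and we write $m(\mathcal B,\boldsymbol w)$. The term $\frac12$ ensures that $m(\mathcal B,\boldsymbol w)\ge k|\mathcal B|$.

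Fix an integer $1\le d<q$. A *prior* $\mu$ is a law of $\mathcal B$ under which $|\mathcal B|\ge d$ and every marginal $p_b:=\mathbb P(b\in\mathcal B)$ lies in $(0,1)$. The blocks may be arbitrarily correlated. Let $\overline m(\mu,\boldsymbol w):=\mathbb E\,m(\mathcal B,\boldsymbol w)$. We compare two models of what the designer knows.

- *Full information.* The law $\mu$ is known. The best possible cost is $m^*(\mu):=\inf_{\boldsymbol w}\overline m(\mu,\boldsymbol w)$.
- *Information of order $r$.* Only $q,k,d$ and the probabilities $\mathbb P(\mathcal T\subseteq\mathcal B)$ with $|\mathcal T|\le r$ are known. A *rule of order $r$* maps these data, possibly at random, to weights.

Daei, Haddadi and Amini [1] proposed a rule of order one. Let $s:=\sum_bp_b$ and $\phi(z):=\mathbb E(\|\boldsymbol g_b\|-z)_+^2$, where $\boldsymbol g_b$ is standard normal in $\mathbb R^k$. Their weights $\boldsymbol w^\circ$ minimize an upper bound on the expected statistical dimension. The minimized bound is
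$$M:=ks+\sum_{b=1}^q\psi(p_b),\qquad \psi(p):=\min_{z\ge0}\{pz^2+(1-p)\phi(z)\}, \tag{3}$$
and the minimizers solve
$$\frac{p_b}{1-p_b}\,w_b^\circ=\mathbb E(\|\boldsymbol g_b\|-w_b^\circ)_+ . \tag{4}$$
Remark 2 of [1] leaves open for which priors this bound is tight.

We ask how far (4) can be from the true optimum, and how much any rule can improve on it. The *price* of a rule is
$$\sup_\mu\ \frac{\mathbb E_{\boldsymbol w}\,\overline m(\mu,\boldsymbol w)}{m^*(\mu)}, \tag{5}$$
where $\boldsymbol w$ is its output on $\mu$. Omitting the $\frac12$ in (2) multiplies each such ratio by a factor between $1$ and $(1-\frac1{2kd})^{-1}\le2$.

### A. Related works

Weights for supports that meet given sets in known numbers of positions are studied in [4]–[6]. Independent activations are treated in [7]. Díaz, Junca, Rincón and Velasco [3] allow arbitrary priors and derive (4) for $k=1$. They observe numerically that the bound is often accurate, and they search for better weights by a Monte Carlo method that uses the full prior. The approach is extended to blocks in [1] and to analysis sparsity in [8]. Celentano and Montanari [9] bound the error of convex penalties from below and compare it with Bayes-optimal estimation, which is a different benchmark. We know of no earlier result that determines the order of (5), either for the rule (4) or for the best rule.

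Several ideas below come from elsewhere. Our question is in the spirit of the price of correlations in stochastic optimization [10]. Moment matching is a standard device for statistical lower bounds. The first step of Lemma 1 is a variant of an estimate of Foygel and Mackey [11]. Polynomially growing weights are used for interpolation in [12]. The norm in Theorem 3 is a block version of the relaxation of Obozinski and Bach [13], applied to a code length in the sense of [14]. Its adaptation to the support size is analogous to that of SLOPE [15].

### B. Contributions

1. *The exact price of marginal information.* For each fixed $r$, the smallest price of a rule of order $r$ is $(2/e+o(1))\Lambda/\log\Lambda$ as $\Lambda=k^{-1}\log(q/d)\to\infty$. A closed-form rule attains it.
2. *The accuracy of the existing rule.* The price of (4) is $(1/2+o(1))\Lambda$. We also characterize when the bound $M$ is tight up to an error $o(s\log(q/d))$.
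3. *Removing the loss.* One non-separable norm, which depends only on the ranking of the marginals, is within a constant factor of $m^*(\mu)$ for every prior with that ranking.

*Notation.* We write $[q]=\{1,\dots,q\}$, $N=|\mathcal B|$, $L=\log(q/d)$ and $\Lambda=L/k$. Thus $s=\mathbb EN$ and $L\ge\Lambda$. Logarithms are natural, $\|\cdot\|$ is Euclidean, and $\boldsymbol v_{\mathcal T}$ collects the blocks indexed by $\mathcal T$. Every $o(1)$ tends to zero as $\Lambda\to\infty$, uniformly in $q,k,d$, the prior and the weights. It may depend on parameters that are declared fixed.

## II. Main results

The proofs are given in the Appendix. The first theorem gives the limit of weight design from marginals.

**Theorem 1.** *Fix $r\ge1$.*

*(a) Every rule of order $r$ has price at least $\left(\frac2e-o(1)\right)\frac{\Lambda}{\log\Lambda}$.*

*(b) Label the blocks so that $p_1\ge\dots\ge p_q$. The rule*
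$$w_b=b^{\varepsilon/2},\qquad \varepsilon=\frac1L\log\frac{\Lambda}{\log\Lambda}, \tag{6}$$
*has price at most $\left(\frac2e+o(1)\right)\frac{\Lambda}{\log\Lambda}$.*

**Remark 1.** The rule (6) uses only the ranking of the marginals. Neither their values nor the correlations of any fixed order improve the leading term of the price. Part (a) covers both models of [1], since the expected accuracy of a given support estimate is an average of marginals.

Next we turn to the rule (4). Its accuracy is governed by the fluctuation of the support size, which we measure by
$$\kappa:=\frac{\mathbb E[N\log(N/s)]}{sL}\in[0,1].$$

**Theorem 2.** *For every prior,*
$$M-(2\kappa+o(1))sL\ \le\ m^*(\mu)\ \le\ \overline m(\mu,\boldsymbol w^\circ)\ \le\ M-(2\kappa^2-o(1))sL. \tag{7}$$
*The price of the rule (4) is $(\frac12+o(1))\Lambda$.*

**Remark 2 (Prior work).** By (7), $M-m^*=o(sL)$ if and only if $\kappa\to0$. When $M$ is of order $sL$, this is equivalent to $m^*/M\to1$, which answers the tightness question of [1] in that regime. Jensen's inequality gives $\kappa\le L^{-1}\log(\mathbb EN^2/s^2)$, so $\mathbb EN^2=O(s^2)$ suffices, whatever the correlations. In the worst case, however, (4) gains only a constant factor over equal weights, whose price is at most $4\Lambda$ for $\Lambda\ge6$ (Appendix A).

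The barrier in Theorem 1 comes from the form (1) of the regularizer. Label the blocks so that $p_1\ge\dots\ge p_q$. For $\mathcal T=\{b_1<\dots<b_j\}$, put
$$H(\mathcal T):=\sum_{i=1}^j\log\frac{b_i}{i}=\sum_{b\in\mathcal T}\log b-\log j!\ \ge0. \tag{8}$$
For $\alpha>0$ and $\beta>1$, let $F(\mathcal T):=\alpha k|\mathcal T|+2\beta^2H(\mathcal T)$, and define the norm
$$\Omega(\boldsymbol z):=\max\{\langle\boldsymbol v,\boldsymbol z\rangle:\ \|\boldsymbol v_{\mathcal T}\|^2\le F(\mathcal T)\ \text{for all }\mathcal T\subseteq[q]\}. \tag{9}$$

**Theorem 3.** *For every $\beta>1$ there are $\alpha$ and $C$, depending only on $\beta$, such that for all $q,k,d$ and every random $\boldsymbol x$ whose block support has prior $\mu$,*
$$\mathbb E\,m(\Omega,\boldsymbol x)\le\beta^3m^*(\mu)+Cks\le(\beta^3+C)\,m^*(\mu). \tag{10}$$
*Moreover, for all sufficiently large $\Lambda$ there is a prior for which $m^*(\mu)\ge c\,\frac{\Lambda}{\log\Lambda}\,\mathbb E\,m(\Omega,\boldsymbol x)$, where $c>0$ depends only on $\beta$.*

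**Remark 3.** The nonzero values of $\boldsymbol x$ are arbitrary. All constraints in (9) can be checked by sorting the numbers $\|\boldsymbol v_b\|^2-2\beta^2\log b$. We have not optimized $C$, and we make no claim about numerical gains at moderate dimensions.

## III. Extremal examples

The lower bounds rest on two constructions. Some of their marginals equal $0$ or $1$. To obtain priors, we mix in a proportion $\zeta$ of the uniform law on $d$-subsets. This changes $\overline m$ by at most $\zeta n$, uniformly in $\boldsymbol w$, and preserves equality of the order-$r$ data. We take $\zeta$ arbitrarily small and omit it from the notation.

**Example 1 (Three nested supports).** Let $N_1=\lceil de^{L/2}\rceil$. The support is $[q]$ with probability $e^{-L}$, it is $[N_1]$ with probability $\Lambda e^{-L/2}$, and it is $[d]$ otherwise. Rapidly increasing weights recover each of these supports from about $kN$ measurements. The rule (4) separates the two outer layers only by a factor of about $\sqrt2$, and so it needs about $N_1L/2$ measurements on $[N_1]$.

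**Example 2 (Two indistinguishable priors).** Fix $r$ and $\gamma\in(0,\frac18)$. Choose distinct $\theta_1,\dots,\theta_r\in[1-\gamma,1]$, and solve the Vandermonde system
$$\sum_{i=1}^rc_i\theta_i^{\,j}=1_{\{j=1\}},\qquad j=1,\dots,r.$$
Fix $\eta\in(0,\gamma]$ with $\eta\max_i|c_i|\le1/r$. Let $Q=\lfloor q/d\rfloor$, and form the groups $\mathcal G_a=\{(a-1)d+1,\dots,ad\}$ for $a\in[Q]$.

Let $\mathsf B_{\ell,\theta}$ be the law of the subset of $[\ell]$ that contains each element independently with probability $\theta$. Let $\mathsf S_a$ be the point mass at $\{a\}$. Define
$$\nu_0=\sum_{\ell=2}^Q\frac1{\ell^2}\sum_{i=1}^r\frac{\mathsf B_{\ell,\theta_i}}r,\qquad
\nu_1=\nu_0+\eta\sum_{\ell=2}^Q\frac1{\ell^2}\Big(\sum_{a=1}^\ell\mathsf S_a-\sum_{i=1}^rc_i\mathsf B_{\ell,\theta_i}\Big). \tag{11}$$
Both are nonnegative measures of total mass at most $Z:=2+\eta L$. For $u\in\{0,1\}$, draw $\mathcal I$ from $\nu_u/Z$, with $\mathcal I=\emptyset$ on the remaining probability. Let $\mu_u$ be the law of
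$$\mathcal B=\mathcal G_1\cup\bigcup_{a\in\mathcal I}\mathcal G_a .$$

If $1\le|\mathcal T|\le r$, each parenthesis in (11) gives mass zero to the event $\{\mathcal I\supseteq\mathcal T\}$. Any $r$ blocks meet at most $r$ groups. Hence **$\mu_0$ and $\mu_1$ have the same order-$r$ data**. The nearly nested supports of $\mu_0$ call for steep weights, while the isolated groups of $\mu_1$ call for flat ones.

## Appendix

### A. Preliminaries

*Statistical dimension.* For a norm $f$, a vector $\boldsymbol x\neq0$ and a standard normal $\boldsymbol g\in\mathbb R^n$, we have [2, Sec. 4]
$$\delta(\mathcal D(f,\boldsymbol x))=\mathbb E\inf_{t\ge0}\operatorname{dist}^2(\boldsymbol g,t\,\partial f(\boldsymbol x)).$$
For the norm (1), put $W:=\sum_{b\in\mathcal B}w_b^2$. Then
$$\operatorname{dist}^2(\boldsymbol g,t\,\partial f(\boldsymbol x))=\|\boldsymbol g^\perp\|^2+(\xi-t\sqrt W)^2+\sum_{b\notin\mathcal B}(\|\boldsymbol g_b\|-tw_b)_+^2 . \tag{12}$$
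Here $\xi$ is the standard normal coordinate of $\boldsymbol g_{\mathcal B}$ along $(w_b\boldsymbol x_b/\|\boldsymbol x_b\|)_{b\in\mathcal B}$, and $\boldsymbol g^\perp$ is the remaining part of $\boldsymbol g_{\mathcal B}$, of dimension $kN-1$. Since $\mathbb E(-\xi)_+^2=\frac12$, for every $t\ge0$ we obtain
$$kN\le m(\mathcal B,\boldsymbol w)\le\tfrac12+kN+t^2W+\sum_{b\notin\mathcal B}\phi(tw_b). \tag{13}$$

*Tail bounds.* The function $\phi$ decreases from $\phi(0)=k$. For $z\ge0$ and $0<\gamma\le\frac14$,
$$\tfrac12e^{-(z+2)^2/2}\le\mathbb P(\|\boldsymbol g_b\|\ge z+1)\le\phi(z)\le\gamma^{-k/2}e^{-(1-\gamma)z^2/2}. \tag{14}$$
For the first inequality, integrate the density of the absolute value of one coordinate over $[z+1,z+2]$. For the last, use $(y-z)_+^2\le(y^2-z^2)_+\le e^{(1-\gamma)(y^2-z^2)/2}$ and the moment generating function of $\chi^2_k$.

*Two simple choices of weights.* For $\Lambda\ge6$,
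$$ks\le m^*(\mu)\le\min\{\,4sL,\ \ k\,\mathbb E\max\mathcal B+\tfrac12\,\}. \tag{15}$$
The lower bound follows from (13) and holds for all $\Lambda$. For the first upper bound, take equal weights $w_b=1$ and $t^2=\frac83(k+L)$. Then (14) with $\gamma=\frac14$ gives $q\phi(t)\le d\le N$, so $m\le N(3L+6k)\le4NL$. For the second, take $w_b=K^b$ and $t=K^{-\max\mathcal B-1/2}$ in (13), and let $K\to\infty$.

*Lower bounds for arbitrary weights.* Let $w_{(1)}\le\dots\le w_{(q)}$ be the sorted weights, and let $\pi(b)$ be the position of $w_b$ in this list. Write $m=m(\mathcal B,\boldsymbol w)$ and $D:=(\sqrt m+3)^2$. Since $m\ge1$, and by the Cauchy–Schwarz inequality,
$$m\ge D/16,\qquad m\ge(1-\gamma)D-9/\gamma\quad(0<\gamma<1). \tag{16}$$

**Lemma 1.** *For every $j\in[q]$,*
$$\Big(w_{(j)}\sqrt{D/W}+2\Big)^2\ge2\log\frac j{4D}. \tag{17}$$
*Consequently, for every $0<D_0\le j/4$,*
$$D\ge\min\Big\{D_0,\ \frac W{w_{(j)}^2}\Big(\sqrt{2\log\tfrac j{4D_0}}-2\Big)_+^2\Big\}. \tag{18}$$

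*Proof.* The function $\Phi(t)=\sum_{b\notin\mathcal B}\phi(tw_b)$ is continuous and nonincreasing. So there are $t_0,a\ge0$ with $t_0^2W=\Phi(t_0)=a^2$. Let $Y$ be the square root of the last sum in (12) at $t=t_0$. It is a $1$-Lipschitz function of $\boldsymbol g$, and $\mathbb EY^2=a^2$. The Gaussian Poincaré inequality gives
$$\mathbb E(Y-a)^2=2a(a-\mathbb EY)\le2\operatorname{Var}Y\le2.$$
The distance in (12) is at least $a-|\xi|$ when $t\ge t_0$, and at least $Y$ when $t\le t_0$. Therefore
$$\sqrt m\ge a-\mathbb E|\xi|-\mathbb E|Y-a|\ge a-3.$$

It follows that $t:=\sqrt{D/W}\ge t_0$ and $\Phi(t)\le a^2\le D$. Also $\sum_{b\in\mathcal B}\phi(tw_b)\le kN\le D$. Hence
$$j\,\phi(tw_{(j)})\le\sum_{b=1}^q\phi(tw_b)\le2D,$$
and (14) gives (17). If $D<D_0$, replace $D$ by $D_0$ on the right side of (17) and rearrange. This gives (18). ∎

**Lemma 2.** *If $p_1\ge\dots\ge p_q$, then $2\,\mathbb EH(\mathcal B)\le m^*+48\sqrt{sm^*}\le49\,m^*$.*

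*Proof.* Fix $\boldsymbol w$ and sum (17) over $j\in\pi(\mathcal B)$. By the triangle inequality, the left sides add up to at most $(\sqrt D+2\sqrt N)^2$. Using $N!\ge(N/e)^N$ and writing $u=m/N\ge1$, we get
$$\begin{aligned}2H(\pi(\mathcal B))&\le(\sqrt D+2\sqrt N)^2+2N\log\frac{4eD}N\\&\le N\big[(\sqrt u+5)^2+2\log(64eu)\big]\le m+48\sqrt{mN}.\end{aligned}$$
By the rearrangement inequality,
$$\mathbb EH(\pi(\mathcal B))-\mathbb EH(\mathcal B)=\sum_bp_b\big(\log\pi(b)-\log b\big)\ge0.$$
Take expectations, apply the Cauchy–Schwarz inequality, and take the infimum over $\boldsymbol w$. The last inequality of the lemma uses $s\le m^*$. ∎

### B. Proof of Theorem 1

*Part (a).* We use Example 2, with $\gamma$ and $r$ fixed and $\Lambda$ large. Under $\mu_0$ we have $Zs\le Z\,\mathbb E\max\mathcal B\le d(L+Z)$. The two priors have the same $s$, so (15) gives
$$Zm^*(\mu_0)\le(1+3\gamma)kdL,\qquad Zm^*(\mu_1)\le8dL^2. \tag{19}$$
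For given weights, define the nondecreasing function
$$h(y):=\log w^2_{(\lceil de^y\rceil)},\qquad 0\le y\le L.$$
Call $\boldsymbol w$ *steep* if $h((1-\gamma)L)-h(\gamma L)>\log\Lambda$.

*Step 1: steep weights are costly on $\mu_1$.* Call a block light if $\pi(b)<de^{(1-\gamma)L}$. At most $2e^{(1-\gamma)L}$ groups contain more than $d/2$ light blocks. For every other group $\mathcal G_a$, the support $\mathcal G_1\cup\mathcal G_a$ has $W\ge\frac d2\Lambda e^{h(\gamma L)}$.

Apply (18) with $j=\lceil de^{\gamma L}\rceil$ and $D_0=dL^2$. Since $\Lambda\le L$, this gives $D\ge(\gamma-o(1))d\Lambda L$, and hence $m\ge\gamma d\Lambda L/32$. The $\nu_1$-mass of the corresponding singletons $\{a\}$ is at least
$$\frac\eta2\sum_{4e^{(1-\gamma)L}\le\ell\le Q}\frac1\ell\ \ge\ \frac{\eta\gamma L}3 .$$
Therefore
$$Z\,\overline m(\mu_1,\boldsymbol w)\ge\frac{\eta\gamma^2}{96}\,d\Lambda L^2. \tag{20}$$

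*Step 2: all other weights are costly on $\mu_0$.* Let $\lambda:=L/\log\Lambda$, so that $\lambda\to\infty$ and $\lambda=o(L)$. Consider an integer $\ell$ with $2\gamma L-1\le\log\ell\le(1-2\gamma)L$. Under each $\mathsf B_{\ell,\theta_i}$, Chebyshev's inequality shows that $N\ge(1-2\gamma)d\ell$ with probability $1-o(1)$. On this event,
$$W\ge\sum_{j\le N}w_{(j)}^2\ge(1-3\gamma)\,d\ell\,e^{h(\log(\gamma\ell))}.$$
Apply (18) with $j=\lceil d\ell e^\lambda\rceil$ and $D_0=2\lambda d\ell$. Since $h$ is nondecreasing, we obtain
$$D\ge(1-3\gamma-o(1))\,2\lambda d\ell\ e^{h(\log(\gamma\ell))-h(\log\ell+\lambda)}. \tag{21}$$

Put $\sigma=1+\log(1/\gamma)$, $J=[2\gamma L,(1-2\gamma)L]$ and $\Delta(y)=h(y+\lambda)-h(y-\sigma)$. If $y\in J$ and $\ell=\lfloor e^y\rfloor$, the exponent in (21) is at least $-\Delta(y)$. The values of $y$ that give the same $\ell$ form an interval of length at most $1/\ell$. Summing (21) with the masses $\ell^{-2}$ thus gives
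$$Z\,\mathbb E_{\mu_0}D\ge(1-3\gamma-o(1))\,2\lambda d\int_Je^{-\Delta(y)}\,\mathrm dy .$$

The integral of $\Delta$ telescopes. Since $\boldsymbol w$ is not steep,
$$\int_J\Delta=\int_{(1-2\gamma)L-\sigma}^{(1-2\gamma)L+\lambda}h-\int_{2\gamma L-\sigma}^{2\gamma L+\lambda}h\ \le\ (\lambda+\sigma)\log\Lambda=(1+o(1))L .$$
Jensen's inequality now yields
$$\int_Je^{-\Delta}\ge(1-4\gamma)L\exp\Big(-\frac{1+o(1)}{1-4\gamma}\Big).$$
We use the second bound in (16), noting that $9Z/\gamma=o(\lambda dL)$. This gives
$$Z\,\overline m(\mu_0,\boldsymbol w)\ge\Big(\frac2e-O(\gamma)-o(1)\Big)\frac\Lambda{\log\Lambda}\,kdL, \tag{22}$$
with an absolute constant in $O(\gamma)$.

*Step 3: conclusion.* The output of a rule of order $r$ has the same law on $\mu_0$ and on $\mu_1$. Suppose that it is steep with probability at least $\gamma$. Then (19) and (20) show that the price is at least $\eta\gamma^3\Lambda/768$, which exceeds $\Lambda/\log\Lambda$ for large $\Lambda$. Otherwise, (19) and (22) show that the price is at least $(2/e-O(\gamma)-o(1))\Lambda/\log\Lambda$. Since $\gamma$ can be taken arbitrarily small, (a) follows.

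*Part (b).* Take $\gamma=1/\Lambda$. For a support of size $N$, set
$$\tau=\Big(\frac{\Lambda^{k/2}\,\Gamma(1+1/\varepsilon)}N\Big)^{\varepsilon},\qquad t^2=\frac{2\tau}{1-\gamma}.$$
By (14),
$$\sum_b\phi(tw_b)\le\Lambda^{k/2}\int_0^\infty e^{-\tau y^\varepsilon}\,\mathrm dy=N.$$
Hence (13) gives
$$m\le3kN+c_\Lambda\sum_{b\in\mathcal B}\Big(\frac bN\Big)^\varepsilon,\qquad c_\Lambda:=\frac{2\Lambda^{k\varepsilon/2}\,\Gamma(1+1/\varepsilon)^\varepsilon}{1-1/\Lambda}=\frac{2/e+o(1)}{\varepsilon}.$$
The last equality uses Stirling's formula and $k\varepsilon\le(\log\Lambda)/\Lambda$.

For $0\le y\le L$, convexity gives
$$e^{\varepsilon y}\le1+\frac{y\,e^{\varepsilon L}}L=1+\frac y{k\log\Lambda}.$$
We apply this with $y=(\log(b/N))_+$ for $b\in\mathcal B$. By (8), these values of $y$ add up to at most $H(\mathcal B)$. Lemma 2 and $ks\le m^*$ then give
$$\overline m\le3ks+\frac{c_\Lambda}k\Big(ks+\frac{\mathbb EH(\mathcal B)}{\log\Lambda}\Big)\le\Big[3+\frac{c_\Lambda}k\Big(1+\frac{25}{\log\Lambda}\Big)\Big]m^* .$$
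Finally, $1/(k\varepsilon)=(1+o(1))\Lambda/\log\Lambda$. ∎

### C. Proof of Theorem 2

*Step 1: the size of the weights.* For $0<\gamma\le\frac14$, we claim that
$$2(1-\gamma)\log\frac1{p_b}-\frac9\gamma\ \le\ (w_b^\circ)^2\ \le\ \frac{\psi(p_b)}{p_b}\ \le\ \frac{2\log(1/p_b)+k\log(1/\gamma)}{1-\gamma}+1 . \tag{23}$$
For the upper bound, let $z^2$ in (3) equal the last fraction in (23). Then $\phi(z)\le p_b$ by (14).

For the lower bound, write $w=w_b^\circ$. If $p_b\le\frac12$, then (4) and (14) give $4p_bw\ge e^{-(w+2)^2/2}$. Since $4w\le e^{w+5/2}$, it follows that $2\log(1/p_b)\le(w+3)^2$. This is also true when $p_b>\frac12$. Now use $(w+3)^2\le w^2/(1-\gamma)+9/\gamma$.

Let $P:=\sum_bp_b\log(1/p_b)$. By Jensen's inequality, $P\le s\log(q/s)\le sL$. Taking $\gamma=1/\Lambda$ in (23) gives
$$M\le2P+o(sL). \tag{24}$$

*Step 2: the first inequality in (7).* Since $N!\le N^N$,
$$\mathbb EH(\mathcal B)\ge\sum_bp_b\log\frac bs-\kappa sL .$$
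Moreover,
$$P-\sum_bp_b\log\frac bs=\sum_bp_b\log\frac s{(b+s)p_b}+\sum_bp_b\log\Big(1+\frac sb\Big).$$
By Jensen's inequality, the first sum on the right is at most $s\log\sum_b(b+s)^{-1}\le s\log(L+1)$. The $p_b$ lie in $[0,1]$ and add up to $s$, so the second sum is at most $\int_0^s\log(1+s/y)\,\mathrm dy=s\log4$. Hence
$$\mathbb EH(\mathcal B)\ge P-(\kappa+o(1))sL.$$
Lemma 2 and (15) give $m^*\ge2\,\mathbb EH(\mathcal B)-96s\sqrt L$. Together with (24), this proves the inequality.

*Step 3: the last inequality in (7).* Fix $\gamma\le\frac14$ and put
$$y=\big(L^{-1}\log(N/s)-\gamma\big)_+\in[0,1).$$
If $y=0$, use (13) with $t=1$. If $y>0$, use $t^2=(1-y)/(1-\gamma)^2$. In the second case, (14), (23) and Hölder's inequality give, for large $\Lambda$,
$$\sum_b\phi(tw_b^\circ)\le\gamma^{-k/2}e^{6/\gamma}\sum_bp_b^{1-y}\le\gamma^{-k/2}e^{6/\gamma}se^{yL}=\gamma^{-k/2}e^{6/\gamma-\gamma L}N\le N .$$
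In both cases,
$$m\le\tfrac12+(k+1)N+(1-\gamma)^{-2}W-yW+\sum_{b\notin\mathcal B}\phi(w^\circ_b).$$
Since $\mathbb EW\le M=O(sL)$, it follows that
$$\overline m(\mu,\boldsymbol w^\circ)\le M-\mathbb E[yW]+(O(\gamma)+o(1))sL .$$

Jensen's inequality gives $\sum_{b\in\mathcal B}\log(1/p_b)\ge N\log(N/s)$, which is at least $NyL$ when $y>0$. So (23) implies
$$\mathbb E[yW]\ge2(1-\gamma)L\,\mathbb E[Ny^2]-9s/\gamma .$$
By the Cauchy–Schwarz inequality, $\mathbb E[Ny^2]\ge(\mathbb E[Ny])^2/s\ge(\kappa-\gamma)_+^2s$. Since $\gamma$ can be taken arbitrarily small, (7) follows.

*Step 4: the price.* By (7) and $m^*\ge ks$,
$$\overline m(\mu,\boldsymbol w^\circ)-m^*\le\big(2\kappa(1-\kappa)+o(1)\big)sL\le\big(\tfrac12+o(1)\big)\Lambda\,m^* .$$

For the matching lower bound, take Example 1. By (15), $m^*\le(1+o(1))kd\Lambda$. Apply (23) with $\gamma=\Lambda^{-1/2}$. It shows that $(w_b^\circ)^2=(1+o(1))L$ for $d<b\le N_1$, and that $(w_b^\circ)^2\le(2+o(1))L$ for all $b$.

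On the support $[N_1]$, we thus have $W/w_{(q)}^2\ge(\frac12-o(1))N_1$. Then (18) with $j=q$ and $D_0=N_1L$, followed by (16), gives $m\ge(\frac12-o(1))N_1L$. This support has probability $\Lambda e^{-L/2}$. Hence
$$\overline m(\mu,\boldsymbol w^\circ)\ge(\tfrac12-o(1))\,d\Lambda L\ge(\tfrac12-o(1))\Lambda\,m^* .\qquad∎$$

### D. Proof of Theorem 3

*Step 1: a subgradient close to $\boldsymbol g$.* The function $F$ is submodular because $j\mapsto\log j!$ is convex. For disjoint $\mathcal U$ and $\mathcal V$,
$$F(\mathcal U)+F(\mathcal V)-F(\mathcal U\cup\mathcal V)=2\beta^2\log\binom{|\mathcal U|+|\mathcal V|}{|\mathcal U|}\le2\beta^2(|\mathcal U|+|\mathcal V|). \tag{25}$$

Fix $\boldsymbol x$, and let $\boldsymbol v$ attain the maximum in (9) at $\boldsymbol x$. We may set its blocks outside $\mathcal B$ to zero. Given $\boldsymbol g$, consider the vectors $\boldsymbol y\in\mathbb R^q$ that satisfy
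$$y_b=\|\boldsymbol v_b\|^2\ \ (b\in\mathcal B),\qquad 0\le y_b\le\|\boldsymbol g_b\|^2\ \ (b\notin\mathcal B),\qquad y(\mathcal T):=\sum_{b\in\mathcal T}y_b\le F(\mathcal T)\ \ (\mathcal T\subseteq[q]).$$
They form a nonempty compact set. Choose one with the largest sum.

Let $\boldsymbol v'$ equal $\boldsymbol v$ on $\mathcal B$, and let $\boldsymbol v'_b=\sqrt{y_b}\,\boldsymbol g_b/\|\boldsymbol g_b\|$ elsewhere. Then $\boldsymbol v'$ is feasible in (9) and $\langle\boldsymbol v',\boldsymbol x\rangle=\Omega(\boldsymbol x)$. Hence $\boldsymbol v'\in\partial\Omega(\boldsymbol x)$.

Call $\mathcal T$ tight if $y(\mathcal T)=F(\mathcal T)$. By submodularity, the union $\mathcal T^*$ of all tight sets is tight. By maximality, $y_b=\|\boldsymbol g_b\|^2$ outside $\mathcal B\cup\mathcal T^*$. Put $\mathcal U=\mathcal T^*\setminus\mathcal B$ and $\mathcal V=\mathcal T^*\cap\mathcal B$. By (25),
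$$y(\mathcal U)\ge F(\mathcal T^*)-F(\mathcal V)\ge F(\mathcal U)-2\beta^2(|\mathcal U|+N).$$
Therefore
$$\sum_{b\notin\mathcal B}\|\boldsymbol g_b-\boldsymbol v_b'\|^2\le\|\boldsymbol g_{\mathcal U}\|^2-y(\mathcal U)\le2\beta^2N+X,$$
where
$$X:=\max_{\mathcal T\subseteq[q]}\big\{\|\boldsymbol g_{\mathcal T}\|^2-F(\mathcal T)+2\beta^2|\mathcal T|\big\}.$$
The vector $\boldsymbol v$ does not depend on $\boldsymbol g$, so $\mathbb E\|\boldsymbol g_{\mathcal B}-\boldsymbol v_{\mathcal B}\|^2\le kN+F(\mathcal B)$. Thus
$$m(\Omega,\boldsymbol x)\le\tfrac12+kN+F(\mathcal B)+2\beta^2N+\mathbb EX. \tag{26}$$

*Step 2: the bound on $\mathbb EX$.* Let $I_\beta=\int_0^\infty\log(1+u^{-\beta})\,\mathrm du$, which is finite. Since $j!\le j^j$,
$$\sum_{|\mathcal T|=j}e^{-\beta H(\mathcal T)}\le\prod_{b\ge1}\Big(1+\Big(\frac jb\Big)^\beta\Big)\le e^{jI_\beta}.$$
Choose $\alpha=2\beta\big(1+\beta+I_\beta+\frac12\log\frac\beta{\beta-1}\big)$. Bounding the maximum by a sum gives
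$$\mathbb Ee^{X/(2\beta)}\le\sum_{j\ge0}\Big[\Big(\frac\beta{\beta-1}\Big)^{k/2}e^{-\alpha k/(2\beta)+\beta+I_\beta}\Big]^j\le\sum_{j\ge0}e^{-j}<2 .$$
So $\mathbb EX\le2\beta\log2$, and (26) becomes
$$m(\Omega,\boldsymbol x)\le2\beta^2H(\mathcal B)+C'kN,$$
with $C'$ depending only on $\beta$. Lemma 2 gives $2\,\mathbb EH(\mathcal B)\le\beta m^*+576s/(\beta-1)$. This proves (10).

*Step 3: separation from all weights.* Take Example 2 with $r=1$ and a small absolute constant $\gamma$. Let
$$\mu=(1-\Lambda^{-1})\mu_0+\Lambda^{-1}\mu_1.$$
Apply (20) to steep weights and (22) to all other weights. For large $\Lambda$, this gives $Zm^*(\mu)\ge c'kdL\,\Lambda/\log\Lambda$ with an absolute constant $c'>0$.

The three priors have the same marginals, so they share the norm $\Omega$. Applying (10) to $\mu_0$ and $\mu_1$ separately and using (19), we obtain
$$Z\,\mathbb E_\mu m(\Omega,\boldsymbol x)\le(\beta^3+C)\Big((1+3\gamma)kdL+\frac{8dL^2}\Lambda\Big)\le10(\beta^3+C)\,kdL .$$
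Comparing the two bounds proves the last assertion. ∎
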